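\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\Q}{{\cal Q}}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\Code}{{\cal C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\kl}{\mathsf{KL}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Adaptivity Needed to Beat the Factor 3 in Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner knows $n$ candidate distributions and may ask for approximate expectations under an unknown target $p$. It has to output a distribution within $\alpha\cdot\opt+\eps$ of $p$, where $\opt$ is the distance from $p$ to the best candidate. In every integral probability metric, Yatracos' method attains $\alpha=3$ with one round of $n^2$ queries. Bousquet, Kane and Moran attain $\alpha=2$ with an adaptive algorithm.

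We show that adaptivity is the price of any improvement over $3$, already in the Wasserstein metric, and we determine this price.
(i) For every fixed $\alpha\in[2,3)$ and small $\eps$, the number of queries needed with $r$ rounds is $\exp(n\cdot e^{-\Theta(r)})$, for $r$ up to a constant times $\log n$. In particular, the cost of a one-round algorithm jumps from $n^2$ to $2^{\Theta(n)}$ as soon as $\alpha<3$.
(ii) With any budget between $\poly(n)$ and $2^{\sqrt n}$ queries, the optimal number of rounds is $\Theta\bigl(\frac{\log n}{\alpha-2+\eps}\bigr)$ when $\alpha$ is bounded away from $3$. At $\alpha=2$ this also improves the known upper bound of $\tilde O(\log n/\eps^2)$ rounds.
(iii) Every fixed family of test functions that yields a factor below $3$ needs $\Omega(n)$ samples for uniform convergence.
\end{abstract}

\section{Introduction}

We study how much interaction with the data is needed in agnostic density estimation. The learner is given a class $\Q=\{q_1,\ldots,q_n\}$ and has to approximate an arbitrary target $p$ nearly as well as the best member of $\Q$ does. The classical solution \cite{Y85,DL01} fixes one test function for each pair of candidates, estimates the expectations of these functions, and loses a factor of $3$.

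Bousquet, Kane and Moran \cite{BKM19} showed that a learner whose output may lie outside $\Q$ needs to lose only a factor of $2$. They gave two methods. The \emph{static} one fixes a family of tests of VC dimension $O(n)$ in advance, and is specific to total variation. The \emph{adaptive} one chooses new tests according to the outcomes of earlier ones. They point out that it applies to every integral probability metric, and mention the Wasserstein metric as an example.

One would like to have the best of both: a small, fixed family of tests, like that of Yatracos, which gives the factor $2$ in all of these metrics. We prove that there is no such family, even for the factor $2.99$, and that $o(\log n)$ rounds of adaptivity hardly help.

\subsection{Why Rounds?}
All the algorithms above access $p$ only through estimates of expectations, that is, through \emph{statistical queries} \cite{K98}. Queries that are fixed in advance can be answered from a single sample, in a single pass, and by many data holders at once. A query that depends on earlier answers requires going back to the data. When the data is held by users who report under local privacy, each round of queries is a round of communication with the users.

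\subsection{Why Wasserstein?}
Our upper bounds hold for all integral probability metrics. A lower bound is more informative if it holds for a restricted subfamily of these. Wasserstein metrics form such a subfamily, since they are determined by the distances between single points. The ground metrics we use take only three nonzero values.

\subsection{Problem Definition}
Let $\X$ be a finite domain and write $p(f)=\Ex_{x\sim p}f(x)$. Let $\G$ be a family of $\X\to[0,1]$ functions that is closed under $f\mapsto 1-f$. It defines the \emph{integral probability metric} (IPM)
\[d(p,q)=\sup_{f\in\G}\{p(f)-q(f)\}.\]
Taking all functions gives total variation. If $\X$ carries a metric $\rho$ of diameter at most $1$, then taking the $1$-Lipschitz functions gives the \emph{Wasserstein metric} $\W$. Equivalently, $\W(p,q)$ is the least value of $\Ex\rho(x,y)$ over couplings of $x\sim p$ and $y\sim q$.

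An \emph{$r$-round algorithm with $M$ queries and tolerance $\tau$} knows $\Q$ and $d$ and may be randomized. In each of $r$ rounds it submits a batch of functions $f:\X\to[0,1]$, at most $M$ in total, and receives for each one a number within $\tau$ of $p(f)$. Such answers are called \emph{valid}. The functions need not belong to $\G$. Finally the algorithm outputs an arbitrary distribution $q$ over $\X$. It is an \emph{$(\alpha,\eps)$-learner} if, for every $p$ and every way of giving valid answers,
\[\Ex\, d(p,q)\le\alpha\cdot\opt+\eps,\qquad\text{where }\opt=\min_i d(p,q_i).\]
The expectation is over the coins of the algorithm. Our bounds depend on $\alpha$ and $\eps$ through the \emph{slack}
\[\gamma=\alpha-2+3\eps .\]
A slack below $1$ means that $\alpha<3$ and $\eps<(3-\alpha)/3$.

\subsection{Previous Related Work}
The factor $3$ is optimal for learners that output a member of $\Q$ \cite{BKM19}, and mixtures of members only reach $3-2/n$ \cite{AACS26}. The factor $2$ is optimal for unrestricted learners \cite{CDSS14}. The adaptive algorithm of \cite{BKM19} takes $O(n/\eps)$ rounds. Bousquet, Braverman, Efremenko, Kol and Moran \cite{BBEKM21} used a maximum entropy strategy to reduce this to $\tilde O(\log n/\eps^2)$ rounds, with a nearly optimal number of samples. For total variation, the factor $2$ was recently obtained with an optimal number of samples and a running time independent of the domain \cite{KST26,AACSSZ26}.

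Rounds have also been studied for locally private hypothesis selection, where Gopi et al.\ \cite{GKKNWZ20} use $O(\log\log n)$ rounds to bring the number of users from nearly quadratic to nearly linear. There adaptivity saves a polynomial factor. We know of no published lower bound that rules out, in any IPM, the factor $2$ with one round of polynomially many queries.

Exponential gaps between adaptive and non-adaptive statistical queries are known for other tasks. The first is the masked parity problem of Kasiviswanathan et al.\ \cite{KLNRS11}, in which one round reveals a key that unmasks the rest of the data. Our construction borrows this idea.

\subsection{Main Results}

\begin{theorem}[Lower bound]\label{thm:lb}
For every $\gamma_0\in(0,1)$ there is a constant $C$ with the following property. Let $0<\gamma\le\gamma_0$, and let $n\ge2$, $r\geq 1$ and $k$ be integers with
\begin{equation}\label{eq:range}
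C\log n\;\le\; k\;\le\;\frac{\gamma^3}{C}\cdot n\, e^{-C\gamma r}.
\end{equation}
There are a metric space with $2^{O(nk)}$ points and distances in $\{0,\frac13,\frac23,1\}$, and a class of $n$ distributions over it, such that every $r$-round algorithm with $2^k$ queries and tolerance $2^{-k}$ has, for some target $p$ and some valid answers,
\[\opt\le\frac13\qquad\text{and}\qquad\Ex\,\W(p,q)>\frac{2+\gamma}{3}.\]
In particular, no such algorithm is an $(\alpha,\eps)$-learner with slack at most $\gamma$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:ub}
Let $\alpha\in[2,3]$, $\eps\in(0,1)$ and $m\in[n]$. For every IPM and every class of $n$ distributions there is a deterministic $(\alpha,\eps)$-learner with tolerance $\eps/8$ that uses at most
\[2+\frac{22}{\gamma}\log\frac{18n}{\eps m}\ \text{ rounds}\qquad\text{and}\qquad \poly(n/\eps)\cdot\Bigl(\frac{18en}{\eps m}\Bigr)^m\ \text{ queries.}\]
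\end{theorem}

The two bounds match. In the next statement, costs are worst-case over classes of size $n$ and over all IPMs, or equally over all Wasserstein metrics.

\begin{corollary}\label{cor:tight}
Fix $\gamma_0<1$. Let $\alpha\ge2$ and $\eps>0$ have slack at most $\gamma_0$, and let $n$ be large.
\begin{enumerate}
\item Let $\eps\ge n^{-1/10}$. For any query budget between a suitable polynomial in $n$ and $2^{\sqrt n}$, and any tolerance between $2^{-\sqrt n}$ and $\eps/8$, the optimal number of rounds is
\[\Theta\Bigl(\frac{\log n}{\alpha-2+\eps}\Bigr).\]
\item For fixed $\alpha,\eps$ there are $c,C>0$ such that, for $1\le r\le c\log n$, the optimal number $M$ of queries with $r$ rounds and tolerance $\eps/8$ satisfies
\[c\,n\,e^{-Cr}\le\log M\le C\,n\,e^{-cr}.\]
\item The lower bound in item 2 also holds for the number of users in an $r$-round protocol in which each user holds one sample and sends one $1$-locally differentially private message.
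\end{enumerate}
\end{corollary}

The static method of \cite{BKM19} is not limited by the number of its tests, because it estimates all of them at once by uniform convergence. Following that paper, say that a family $\F$ has \emph{uniform convergence rate} $D\ge1$ if, for all $p$, $m$ and $\delta$, the empirical distribution $p_m$ of $m$ samples satisfies
\[\sup_{f\in\F}|p_m(f)-p(f)|\le\sqrt{(D+\log(1/\delta))/m}\]
with probability at least $1-\delta$. The family of Yatracos has rate $O(\log n)$, and that of \cite{BKM19} has rate $O(n)$.

\begin{theorem}[Static families]\label{thm:static}
\leavevmode
\begin{enumerate}
\item For every IPM, every class of size $n$ and every $\eps\in(0,1)$, there is a family of $(2/\eps)^{O(n)}$ functions, hence of rate $O(n\log(2/\eps))$, whose expectations up to $\eps/4$ suffice for a $(2,\eps)$-learner.
\item For every $\gamma_0\in(0,1)$ there is $c>0$ such that, for every $n$, some Wasserstein metric and some class of size $n$ have the following property. If a learner with slack at most $\gamma_0$ uses only $\tau$-accurate expectations, $\tau\le1$, of a fixed family $\F$ of $[0,1]$-valued functions, then the rate of $\F$ is at least $c\tau^2n$.
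\end{enumerate}
\end{theorem}

So the linear bound of the static method extends to all IPMs, and in that generality it cannot be improved. In contrast, for constant $\eps$ the adaptive learner of Theorem~\ref{thm:ub} with $m=1$ needs only $O(\log^2n)$ samples, even if every round uses fresh ones.

\paragraph{Scope of the lower bounds.}
The ground metric is built for the purpose, and we make no claim about total variation. The dependence on small $\gamma$ is proved for the expected error, which covers deterministic learners and those that fail with probability $O(\eps)$. The bound of $\Omega(\log n)$ rounds holds for any constant success probability. Indeed, apply Theorem~\ref{thm:lb} with a slack $\gamma'$ close to $1$. Since $\W\le1$, Markov's inequality shows that the error is at most $(2+\gamma)/3$ with probability at most $(1-\gamma')/(1-\gamma)$.

\paragraph{Proofs overview.}
In the lower bound, the target depends on keys $a_1,\ldots,a_r$ and on a final symbol $b$. A sample contains a table in which the symbols of $a_1$ are hidden among random ones. One round of queries finds $a_1$, but a single table is consistent with exponentially many keys. The sample also contains a table for $a_2$ that is masked using $a_1$, and so on, and finally $b$ masked using $a_r$. As in lower bounds for parallel optimization \cite{N94}, each round uncovers only one level.

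The main difficulty is that the learner does not have to identify the target. It only needs one distribution that is close to all the candidates that are still possible. Balls in an IPM are convex and averaging over keys erases whatever they mask, so such centers tend to exist. We exclude them by letting each candidate prescribe single symbols of the keys, and by drawing the keys from an error-correcting code. A point that is built with a wrong key then conflicts with many of the remaining candidates, and a point that is built with the right keys has to commit to a value of $b$. Lastly, we hide a sparse structure in the target, in the spirit of \cite{CDSS14,BKM19}, so that short paths from the target to the output must pass through the best candidate.

For the upper bound we follow the entropy strategy of \cite{BBEKM21}, but apply it to pairs consisting of a candidate and a guess for its distance from $p$. A round then deletes an $\Omega(\gamma)$ fraction of the weight outright, which gains $\Omega(\gamma)$ in relative entropy rather than $\Omega(\gamma^2)$. Starting from many priors in parallel trades queries for rounds.

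\subsection{Open Questions and Future Research}
\begin{itemize}
\item Does Theorem~\ref{thm:lb} hold when the ground metric is the Hamming metric, or the sup norm on a cube? An embedding of our space would not be enough, since a larger domain gives the learner more outputs.
\item Are $\Omega(\log n/\eps)$ rounds needed for the factor $2$ if the learner may fail with probability $1/3$?
\item The constant in Corollary~\ref{cor:tight} deteriorates as $\gamma_0\to1$. How many rounds are needed when $3-\alpha$ tends to zero with $n$?
\end{itemize}

\section{Preliminaries}

Logarithms are natural and $[n]=\{1,\ldots,n\}$. Replacing $\G$ by its closed convex hull does not change $d$, so we assume that $\G$ is compact and convex. The following lemma is the duality behind the algorithms of \cite{BKM19}.

\begin{lemma}\label{lem:dual}
Let $q_1,\ldots,q_n$ be distributions, not necessarily distinct. For $w\ge0$ let $\Phi(w)=\min_q\sum_iw_i\,d(q,q_i)$.
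\begin{enumerate}
\item For every $w\ge0$ there are $f_1,\ldots,f_n\in\G$ such that $\sum_iw_i\bigl(p(f_i)-q_i(f_i)\bigr)\ge\Phi(w)$ for all $p$.
\item If $R\in\mathbb R^n$ and $\Phi(w)\le w\cdot R$ for all $w\ge0$, then some $q$ satisfies $d(q,q_i)\le R_i$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, apply the Minimax Theorem to $\sum_iw_i(q(f_i)-q_i(f_i))$, which is affine in $q$ and in $(f_i)_i$. For item 2, apply it to $\sum_iw_i(d(q,q_i)-R_i)$, which is convex in $q$ and linear in the probability vector $w$.
\end{proof}

Besides the inequalities of Chernoff and Hoeffding, we use three standard facts.
\begin{itemize}
\item \emph{Pythagorean inequality} \cite{C75}. Let $g$ be a distribution with full support. If $h$ minimizes $\kl(\cdot\|g)$ over a closed convex set of distributions, then $\kl(h'\|g)\ge\kl(h'\|h)+\kl(h\|g)$ for every $h'$ in the set.
\item \emph{Bessel's inequality}. If the vectors $D_a$ are orthogonal and $\|f\|\le1$, then $\sum_a\langle f,D_a\rangle^2\le\max_a\|D_a\|^2$. Orthogonality arguments against statistical queries go back to \cite{K98,BFJKMR94}.
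\item \emph{Sudakov's inequality} \cite{LT91}. If $M$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $\zeta$, then their expected maximum is $\Omega(\zeta\sqrt{\log M})$.
\end{itemize}

\section{Upper Bounds}

\subsection{An Adaptive Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\tau=\eps/8$, $B=\{\tau,2\tau,\ldots,\lceil1/\tau\rceil\tau\}$ and $V=[n]\times B$, so that $|V|\le9n/\eps$. The pair $(i,\beta)\in V$ stands for the guess that $d(p,q_i)\le\beta$. Initially all pairs are \emph{alive}. To \emph{test} $(i,\beta)$ with $f\in\G$ means to query $f$, and to delete the pair if the answer exceeds $q_i(f)+\beta+\tau$. A correct guess is never deleted, and a pair that survives the test satisfies
\begin{equation}\label{eq:survive}
p(f)-q_i(f)\le\beta+2\tau .
\end{equation}

Let $R_\beta=(\alpha-1)\beta+5\tau$. Call a distribution $h$ over $V$ \emph{violated} if
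\[\min_q\sum_{(i,\beta)}h_{i,\beta}\,\frac{d(q,q_i)-R_\beta}{\beta}\ \ge\ 0 .\]
For such an $h$, Lemma~\ref{lem:dual} provides functions $f_{i,\beta}\in\G$, not depending on $p$, with
\begin{equation}\label{eq:witness}
\sum_{(i,\beta)}h_{i,\beta}\,\frac{p(f_{i,\beta})-q_i(f_{i,\beta})-R_\beta}{\beta}\ \ge\ 0 .
\end{equation}
For $\beta_0\in B$, let ${\cal H}(\beta_0)$ be the set of violated $h$ that are supported on alive pairs with $\beta\ge\beta_0$. This set is closed and convex, and it only shrinks over time.

A \emph{prior} is a distribution $g$ over $V$ with $g_v$ proportional to $z_v+m/|V|$, where $z$ is a vector of nonnegative integers with sum at most $m$. There are at most $\binom{|V|+m}{m}\le(2e|V|/m)^m$ priors. Given any $h$, take $z_v=\lfloor mh_v\rfloor$. Then $z_v+m/|V|\ge(z_v+1)m/|V|\ge h_vm^2/|V|$, and the normalizing constant is at most $2m$. Hence
\begin{equation}\label{eq:cover}
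\text{every $h$ has a prior $g$ with }\ \kl(h\|g)\le\log(2|V|/m).
\end{equation}

\paragraph{The algorithm.} Let $T=1+\lfloor\frac{22}\gamma\log(2|V|/m)\rfloor$.
\begin{enumerate}
\item For all $i,j$, choose $f\in\G$ with $q_j(f)-q_i(f)=d(q_i,q_j)$, and test every pair $(i,\beta)$ with it. This is one round.
\item In each of the next $T$ rounds, do the following in parallel for every prior $g$ and every $\beta_0$ with ${\cal H}(\beta_0)\ne\emptyset$. Find the $h\in{\cal H}(\beta_0)$ that minimizes $\kl(h\|g)$, and test each pair $(i,\beta)$ with its function from \eqref{eq:witness}.
\item Take the smallest $\beta_0$ with ${\cal H}(\beta_0)=\emptyset$. Output a distribution $q$ such that $d(q,q_i)\le R_\beta$ for all alive pairs $(i,\beta)$ with $\beta\ge\beta_0$. It exists by item 2 of Lemma~\ref{lem:dual}.
\end{enumerate}
The numbers of rounds and queries are as stated.

\paragraph{Correctness.} Let $q_{i^*}$ be a best candidate, and let $\beta^*$ be the smallest element of $B$ that is at least $\opt$. We show below that ${\cal H}(\beta^*)$ is empty at the end. Then step 3 is well defined and picks $\beta_0\le\beta^*$. The pair $(i^*,\beta^*)$ is alive, so
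\[d(p,q)\le\opt+R_{\beta^*}\le\opt+(\alpha-1)(\opt+\tau)+5\tau\le\alpha\cdot\opt+\eps .\]

By \eqref{eq:survive} with $j=i^*$, a pair that survives step 1 has $d(q_i,q_{i^*})\le\beta+2\tau+\opt$. If also $\beta\ge\beta^*$, then $d(p,q_i)\le3\beta+2\tau$. Now let $h\in{\cal H}(\beta^*)$ be used in some round of step 2. By the last bound, every fraction in \eqref{eq:witness} that has positive weight is at most $2$. For a pair that survives the round, \eqref{eq:survive} shows that the fraction is at most
\[-(\alpha-2)-3\tau/\beta\ \le\ -(\alpha-2)-\eps/3\ \le\ -\gamma/9 .\]
So the survivors have total $h$-weight at most $1/(1+\gamma/18)$. Every $h'$ that remains in ${\cal H}(\beta^*)$ is supported on them, and therefore
\[\kl(h'\|h)\ge\log(1+\gamma/18)\ge\gamma/22,\]
where we used $\gamma\le4$. By the Pythagorean inequality, for each prior $g$ the minimum of $\kl(\cdot\|g)$ over ${\cal H}(\beta^*)$ grows by at least $\gamma/22$ per round. After $T$ rounds, a remaining element of ${\cal H}(\beta^*)$ would contradict \eqref{eq:cover}.
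\end{proof}

\subsection{A Static Algorithm}

\begin{proof}[Proof of item 1 of Theorem~\ref{thm:static}]
Take an $\eps/4$-net, in $\ell_1$, of the probability vectors in $\mathbb R^n$. It can be chosen of size $(2/\eps)^{O(n)}$. Let $\F$ consist of the zero function and of the functions that item 1 of Lemma~\ref{lem:dual} assigns to the points of the net. Put
\[y_i=\max_{f\in\F}\{p(f)-q_i(f)\}\in[0,d(p,q_i)].\]
Then $\Phi(w)\le w\cdot y$ on the net. Both sides are $1$-Lipschitz in $\ell_1$, so $\Phi(w)\le w\cdot y+\eps/2$ for every probability vector $w$. The learner obtains estimates $\hat y_i$ within $\eps/4$ of $y_i$. By item 2 of Lemma~\ref{lem:dual} it can output $q$ with $d(q,q_i)\le\hat y_i+3\eps/4\le d(p,q_i)+\eps$ for all $i$. This gives $d(p,q)\le2\opt+\eps$.
\end{proof}

\section{Lower Bounds}

We construct a metric space, a class $\Q$, and a random target $p$ that depends on keys $a_1,\ldots,a_r$ and on further randomness. They have three properties.
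\begin{itemize}
\item The target is always within $1/3$ of some candidate (Section~\ref{sec:construction}).
\item An output that depends only on the keys has a large expected error (Section~\ref{sec:center}).
\item With high probability, round $t$ can be answered using only $a_1,\ldots,a_t$ (Section~\ref{sec:rounds}).
\end{itemize}

\subsection{Construction}\label{sec:construction}

\paragraph{Parameters.}
Let $\eta$ be a power of $1/2$ with $20\eta\le1-\gamma_0$, and let $K=1+1/\eta$. Let $\FF$ be a field whose size $s$ is a power of two with $s^\eta\ge128K^2$, and let $\ell=\eta s$. These depend only on $\gamma_0$, and $C$ is taken sufficiently large in terms of them. Put
\[\lambda=\frac{\gamma}{1-20\eta}\in[\gamma,1].\]
Since $\gamma r\le e^{\gamma r}$, assumption \eqref{eq:range} implies
\begin{equation}\label{eq:kr}
kr\le\frac{\gamma^2}{C}\,n\,e^{-(C-1)\gamma r}.
\end{equation}
In particular $r\le n$ and $\lambda\ge1/n$. Together with $k\ge C\log n$ this gives
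\begin{equation}\label{eq:small}
s\le K^k,\qquad re^{-2\eta^2k}\le\eta\lambda,\qquad (r+1)^3s\,8^{-k}\le\eta\lambda .
\end{equation}

\paragraph{Keys.}
We need a code $\Code\subseteq\FF^k$ that is invariant under adding constant vectors, and in which distinct words agree in at most $\eta k$ coordinates. Take a maximal such code. Every word of $\FF^k$ agrees with some codeword in more than $\eta k$ coordinates, since otherwise it could be added together with its translates. One codeword accounts for at most $2^ks^{(1-\eta)k}$ words. This is the Gilbert--Varshamov argument, and it yields
\[|\Code|\ge(s^\eta/2)^k\ge(64K^2)^k .\]
We call the codewords \emph{keys}. By invariance, prescribing one coordinate of a key leaves exactly $|\Code|/s$ keys.

\paragraph{Conditions.}
Each index $i\in[n]$ will have a symbol $b_i\in\FF$ and, for each level $t\in[r]$, a \emph{condition} on the key $a_t$. A condition is either empty or of the form ``$a_t(j)=z$'', in which case $j\in[k]$ is its \emph{row}. For $a=(a_1,\ldots,a_r)\in\Code^r$, let $S(a)$ be the set of indices all of whose conditions hold.

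\begin{lemma}\label{lem:conditions}
The conditions and symbols can be chosen so that, for every $a\in\Code^r$, we have $|S(a)|\ge1/(\eta\lambda)$ and each of the following sets contains at most a $1-(1-4\eta)\lambda$ fraction of $S(a)$:
\begin{enumerate}
\item for $t\in[r]$ and $J\subseteq[k]$ with $|J|\le3\eta k$, the indices whose condition at level $t$ is empty or has its row in $J$;
\item for $b\in\FF$, the indices with $b_i=b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi=1/(1-\lambda+\lambda s)\ge e^{-\lambda s}$. Make all choices independently. The symbols are uniform. A condition is empty with probability $(1-\lambda)\pi$, and is each of the $ks$ nonempty conditions with probability $\lambda\pi/k$.

Fix $a$. A condition holds with probability $\pi$. Given that it holds, it is empty with probability $1-\lambda$, and otherwise its row is uniform. Let $m=n\pi^r/2$. By \eqref{eq:kr}, $m\ge Ckr/(2\gamma^2)\ge1/(\eta\lambda)$. By Chernoff's bound, $|S(a)|\ge m$ except with probability $e^{-m/4}$.

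Given $S(a)$, its members fall into any one of the listed sets independently, each with probability at most $1-(1-3\eta)\lambda$. For sets of the second kind this is because $1/s\le3\eta$. If $|S(a)|\ge m$, Hoeffding's bound shows that the fraction exceeds this value by more than $\eta\lambda$ with probability at most $e^{-2\eta^2\lambda^2m}\le e^{-\eta^2Ckr}$. The total probability of failure is at most $s^{kr}(1+r2^k+s)e^{-\eta^2Ckr}<1$.
\end{proof}

Fix such a choice from now on.

\paragraph{Encoding.}
A \emph{table} is an element of $\FF^{k\times\ell}$. A \emph{word} is a tuple
\[x=(H_1,\ldots,H_r,\ c_1,\ldots,c_r,\ c_{r+1}).\]
Here $c_1,\ldots,c_r$ are tables and $c_{r+1}\in\FF$. The \emph{masks} $H_t$ are affine maps from $\FF^k$, into tables for $t<r$ and into $\FF$ for $t=r$.

A \emph{selection} $\sigma$ picks one cell in each row of each of $r$ tables. A \emph{background} $y$ for $\sigma$ consists of masks $H_1,\ldots,H_r$ and of a symbol for each unselected cell. Given also $a\in\Code^r$ and $b\in\FF$, complete the $t$-th table by writing $a_t(j)$ into the selected cell of row $j$, and call the result $e_t$. Let $\enc_\sigma(y,a,b)$ be the word with the masks of $y$ and with
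\[c_t=e_t+H_{t-1}(a_{t-1})\quad(t\in[r]),\qquad c_{r+1}=b+H_r(a_r).\]
Throughout, $H_0(a_0)$ means $0$. For fixed $\sigma$ the map $\enc_\sigma$ is injective: $c_1$ reveals $e_1$ and $a_1$, which unmasks $e_2$, and so on.

\paragraph{The metric space.}
Let $I$ be the disjoint union of $[n]$ and the set of all $rk\ell$ cells. For an index $i$ and a selection $\sigma$, let $I(i,\sigma)\subsetneq I$ consist of $i$ and the unselected cells. These sets are distinct and of equal size, so none contains another. Let $L=64^k$ and $N=\lceil|I|L/(\eta\lambda)\rceil$. We define a bipartite graph on two kinds of vertices.
\begin{itemize}
\item A \emph{data point} is a pair $(x,\theta)$ of a word $x$ and a vector of \emph{tags} $\theta\in[N]^I$.
\item An \emph{anchor} is a tuple $(i,\sigma,y,\theta')$ of an index, a selection, a background, and tags $\theta'\in[N]^{I(i,\sigma)}$. The anchors with index $i$ form the set $\Y_i$.
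\end{itemize}
The two are adjacent if $\theta$ extends $\theta'$ and $x=\enc_\sigma(y,a,b_i)$ for some $a\in\Code^r$ with $i\in S(a)$. By injectivity, a data point has at most one neighbor for each pair $(i,\sigma)$.

Let $\X$ be the vertex set and let $\rho=\frac13\min\{\text{graph distance},3\}$. Then $\log|\X|=O(rk^2+|I|\log N)=O(nk)$. The candidate $q_i$ is the uniform distribution on $\Y_i$.

\paragraph{The target.}
Draw $(i,a)$ uniformly among all pairs with $i\in S(a)$. We will use both conditional laws of this pair:
\begin{itemize}
\item given $a$, the index $i$ is uniform on $S(a)$;
\item given $i$, the keys are independent, and each is uniform on a set of at least $|\Code|/s$ keys.
\end{itemize}
Independently, draw a list $\Theta=(\theta^1,\ldots,\theta^L)$ of independent uniform elements of $[N]^I$.

The target $p$ is determined by $(i,a,\Theta)$. To sample from it, draw an anchor $(i,\sigma,y,\theta')\sim q_i$ and a uniform $l\in[L]$. Output the data point whose word is $\enc_\sigma(y,a,b_i)$ and whose tags agree with $\theta'$ on $I(i,\sigma)$ and with $\theta^l$ elsewhere. We say that the anchor \emph{generates} this point. The two are adjacent, so
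\[\opt\le\W(p,q_i)\le1/3 .\]

\subsection{The Keys Do Not Suffice}\label{sec:center}

Fix $a\in\Code^r$. Call an anchor \emph{clean} if, for every $t\in[r]$, there are at most $2\eta k$ rows $j$ of its $t$-th table in which an unselected cell holds $a_t(j)$. Under any $q_i$ the rows have this property independently, each with probability at most $\ell/s=\eta$. By Hoeffding's bound and \eqref{eq:small},
\begin{equation}\label{eq:clean}
q_i(\text{not clean})\le re^{-2\eta^2k}\le\eta\lambda .
\end{equation}
Let $\Gamma_i$ be the set of data points that are adjacent to a clean anchor in $\Y_i$. The next claim is the reason that the remaining candidates have no common center.

\begin{claim}\label{clm:decode}
Every data point belongs to $\Gamma_i$ for at most a $1-(1-4\eta)\lambda$ fraction of the indices $i\in S(a)$.
\end{claim}
\begin{proof}
Let $x$ be the word of the data point. Unmask it using $a$, that is, put $\tilde e_t=c_t-H_{t-1}(a_{t-1})$ for $t\in[r]$. Let $J_t$ be the set of rows $j$ of $\tilde e_t$ that contain $a_t(j)$. Let $t^*$ be the first level with $J_{t^*}\ne[k]$, or $r+1$ if there is none. All of this depends only on $x$ and $a$.

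Suppose that the point lies in $\Gamma_i$, where $i\in S(a)$. Then $x=\enc_\sigma(y,a',b_i)$, where $\sigma$ and $y$ come from a clean anchor and $i\in S(a')$. Let $t$ be the first level with $a'_t\ne a_t$, or $r+1$ if there is none. The tables of levels up to and including $t$ are unmasked correctly, so $J_{t'}=[k]$ for all $t'<t$.

If $t\le r$, then a row belongs to $J_t$ only if the keys $a_t$ and $a_t'$ agree in it or the symbol occurs in an unselected cell. Hence $|J_t|\le\eta k+2\eta k<k$, and $t=t^*$. Moreover, if $i$ has a condition with row $j$ at this level, then both keys satisfy it. So $a'_t(j)=a_t(j)$ and $j\in J_{t^*}$.

If $t=r+1$, then $t^*=r+1$ and $b_i=c_{r+1}-H_r(a_r)$.

Thus all the indices in question lie in a single one of the sets of Lemma~\ref{lem:conditions}, and this set is determined by $x$ and $a$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $\tilde q$ be a distribution over $\X$ that is a function of $a$ and of independent coins. Let $q$ be a random distribution that equals $\tilde q$ with probability at least $1-\eta\lambda$. Then $\Ex\,\W(p,q)>(2+\gamma)/3$, where the expectation includes the choice of the target.
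\end{lemma}
\begin{proof}
Given $(i,a,\Theta)$, let $Z$ be the set of data points that can be generated by clean anchors in $\Y_i$. The function $\psi=\rho(\cdot,Z)$ is $1$-Lipschitz, and $p(\psi)\le\eta\lambda$ by \eqref{eq:clean}. Therefore
\begin{equation}\label{eq:psi}
\W(p,\tilde q)\ge\tilde q(\psi)-\eta\lambda .
\end{equation}

Call a vertex \emph{marked} if one of its tags equals the tag that some $\theta^l$ has in the same coordinate. Let $z\in Z$ be generated by a clean anchor $v$ with selection $\sigma$. The point $z$ is marked. Any neighbor $v'\ne v$ of $z$ belongs to a pair $(i',\sigma')\ne(i,\sigma)$. The set $I(i',\sigma')$ contains a coordinate outside $I(i,\sigma)$, and in this coordinate the tag of $z$ was copied from $\Theta$. The anchor $v'$ and all of its neighbors carry the same tag, so they are marked too.

It follows that an unmarked vertex within graph distance $2$ of $Z$ either lies in $\Y_i$, or lies in $\Gamma_i$ and is at graph distance exactly $2$. So every vertex $w$ satisfies
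\[3\psi(w)\ \ge\ 3-\mathbf 1[w\in\Gamma_i]-3\cdot\mathbf 1[w\in\Y_i]-3\cdot\mathbf 1[w\text{ is marked}].\]
Condition on $a$ and on the coins, which fixes $\tilde q$. Then $i$ is uniform on $S(a)$ and $\Theta$ is uniform. For a fixed $w$, the first event has probability at most $1-(1-4\eta)\lambda$ by Claim~\ref{clm:decode}. The second has probability at most $1/|S(a)|\le\eta\lambda$, and the third at most $|I|L/N\le\eta\lambda$. Hence $3\,\Ex\,\tilde q(\psi)\ge2+(1-10\eta)\lambda$. By \eqref{eq:psi}, and since $\W\le1$,
\[3\,\Ex\,\W(p,q)\ \ge\ 3\,\Ex\,\W(p,\tilde q)-3\eta\lambda\ \ge\ 2+(1-16\eta)\lambda\ >\ 2+\gamma .\qedhere\]
\end{proof}

\subsection{One Key per Round}\label{sec:rounds}

Take a uniform table and write a key $\kappa$ into uniformly selected cells, one per row. With respect to the uniform distribution, the result has density
\[\omega_\kappa(e)=\prod_{j=1}^k\Bigl(\frac s\ell\cdot\#\{\text{cells in row $j$ of $e$ that hold }\kappa(j)\}\Bigr).\]
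For a uniform $e$ the counts are independent binomial variables, so
\[\Ex\,\omega_\kappa=1,\qquad\Ex\,\omega_\kappa^2=(s/\ell+1-1/\ell)^k\le K^k .\]
To treat the last level in the same way, put $a_{r+1}=b_i$, and let $\omega_b(z)=s\cdot\mathbf 1[z=b]$ for $b,z\in\FF$. This function has mean $1$ and second moment $s\le K^k$.

For $0\le t\le r+1$, let $u_t$ be the distribution on data points whose density with respect to the uniform one is
\[\prod_{t'=1}^{t}\omega_{a_{t'}}\bigl(c_{t'}-H_{t'-1}(a_{t'-1})\bigr).\]
It depends only on $a_1,\ldots,a_t$. Under $u_t$ the first $t$ levels are encoded as in the target, and everything else is uniform.

Given $(i,a)$, the target is the average of $L$ independent random distributions, one for each $\theta^l$, and each of them has mean $u_{r+1}$. So for every query $f$ that does not depend on $\Theta$,
\begin{equation}\label{eq:tags}
\Ex_\Theta\bigl(p(f)-u_{r+1}(f)\bigr)^2\le1/L=64^{-k}.
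\end{equation}

\begin{lemma}\label{lem:step}
Fix $t\in[r]$, a query $f$, the index $i$, and all keys other than $a_t$. Then
\[\Ex_{a_t}\bigl(u_{t+1}(f)-u_t(f)\bigr)^2\le s\cdot64^{-k}.\]
\end{lemma}
\begin{proof}
We work in $L^2(u_{t-1})$, which does not depend on $a_t$. If $a_t=\kappa$, then $u_{t+1}(f)-u_t(f)=\langle f,D_\kappa\rangle$, where
\[D_\kappa=\omega_\kappa\bigl(c_t-H_{t-1}(a_{t-1})\bigr)\cdot\Bigl(\omega_{a_{t+1}}\bigl(c_{t+1}-H_t(\kappa)\bigr)-1\Bigr).\]
Under $u_{t-1}$, each of $c_t$ and $H_t$ is uniform and independent of all other components. The values of a uniform affine map at two distinct points are independent and uniform. So, given everything except $H_t$, the second factors of $D_\kappa$ and $D_{\kappa'}$ are independent and centered whenever $\kappa\ne\kappa'$. Thus the functions $D_\kappa$ are orthogonal, and $\|D_\kappa\|^2\le K^{2k}$.

Bessel's inequality gives $\sum_\kappa\langle f,D_\kappa\rangle^2\le K^{2k}$. Each value of $a_t$ has probability at most $s/|\Code|\le s\,(64K^2)^{-k}$, and the lemma follows.
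\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider the \emph{ideal run} of the algorithm, in which a query $f$ of round $t$ is answered by $u_t(f)$. Its queries in round $t$ depend only on the coins and on $a_1,\ldots,a_{t-1}$. Its output $\tilde q$ depends only on the coins and on $a$.

Let $f$ be the query in a given position of round $t$ of the ideal run, and write
\[p(f)-u_t(f)=\bigl(p(f)-u_{r+1}(f)\bigr)+\sum_{t'=t}^{r}\bigl(u_{t'+1}(f)-u_{t'}(f)\bigr).\]
The query is a function of the coins and the earlier keys only, so \eqref{eq:tags} applies to the first term and Lemma~\ref{lem:step} to each of the others. Hence $\Ex(p(f)-u_t(f))^2\le(r+1)^2s\,64^{-k}$. By Markov's inequality, the ideal answer errs by more than $2^{-k}$ with probability at most $(r+1)^2s\,16^{-k}$. There are at most $r2^k$ positions, so by \eqref{eq:small} all ideal answers are valid with probability at least $1-\eta\lambda$.

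In the real run, answer a query $f$ of round $t$ by $u_t(f)$ if this is valid, and by $p(f)$ otherwise. The real output equals $\tilde q$ with probability at least $1-\eta\lambda$. By Lemma~\ref{lem:error}, its expected error exceeds $(2+\gamma)/3$ on average over $(i,a,\Theta)$, and therefore for some fixed choice of them.
\end{proof}

\subsection{Static Families}

\begin{proof}[Proof of item 2 of Theorem~\ref{thm:static}]
Let $D$ be the rate of $\F$. Since $D\ge1$ and $c$ may be small, we can assume that $n$ is large, $\tau\ge1/n$ and $D\le n$. Use the construction with $r=1$, $\gamma=\gamma_0$, and the largest $k$ allowed by \eqref{eq:range}, so that $k=\Omega(n)$. Integrating the tail bound in the definition of the rate shows that, for every distribution $\mu$ and every sample size $m$,
\begin{equation}\label{eq:uc}
\Ex\sup_{f\in\F}|\mu_m(f)-\mu(f)|\le\sqrt{(D+1)/m}.
\end{equation}
We will find a distribution $\mu$ under which $\F$ contains $2^k$ well-separated functions.

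\paragraph{Many keys have a test.}
With probability more than $\eta\lambda$ we have $\sup_{f\in\F}|p(f)-u_1(f)|>\tau$. Otherwise we could answer by $u_1(f)$ whenever this is valid, and Lemma~\ref{lem:error} would contradict the guarantee of the learner.

Next, fix $(i,a)$ and draw one point from each of the $L$ distributions whose average is $p$. Over the choice of $\Theta$, these are $L$ independent samples from $u_2$. Given $\Theta$, their empirical distribution has mean $p$. So Jensen's inequality and \eqref{eq:uc} give
\[\Ex_\Theta\sup_{f\in\F}|p(f)-u_2(f)|\le\sqrt{n+1}\cdot8^{-k}\le\eta\lambda\tau/4 .\]
Consequently $\sup_{f\in\F}|u_2(f)-u_1(f)|>\tau/2$ with probability at least $\eta\lambda/2$. Fix an index $i$ given which this is still true. Then at least $\eta\lambda|\Code|/(2s)$ keys $\kappa$ have a function $f_\kappa\in\F$ such that $|u_2(f_\kappa)-u_1(f_\kappa)|>\tau/2$ when $a_1=\kappa$.

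\paragraph{Many of the tests work at the same table.}
For a table $e$, let $\mu^e$ be the uniform distribution on data points with $c_1=e$. Let $G_\kappa=\omega_{b_i}(c_2-H_1(\kappa))-1$. When $a_1=\kappa$,
\[u_2(f_\kappa)-u_1(f_\kappa)=\Ex_e\bigl[\omega_\kappa(e)\,\langle f_\kappa,G_\kappa\rangle_{\mu^e}\bigr],\]
where $e$ is uniform. Each inner product is a difference of two expectations of $f_\kappa$, so it lies in $[-1,1]$. Let $E_\kappa$ be the set of tables for which its absolute value exceeds $\tau/4$. Then $\Ex[\omega_\kappa\mathbf 1_{E_\kappa}]\ge\tau/4$, and by Cauchy--Schwarz $\Pr[e\in E_\kappa]\ge\tau^2/(16K^k)$. Hence some table $e$ lies in $E_\kappa$ for at least
\[\frac{\eta\lambda|\Code|}{2s}\cdot\frac{\tau^2}{16K^k}\ \ge\ 8^k\]
keys. Keep only these keys, and put $\mu=\mu^e$.

\paragraph{These tests are well separated.}
In $L^2(\mu)$ the functions $G_\kappa$ are centered and orthogonal, with norm at most $\sqrt s$. Let $\zeta=\tau/(8\sqrt s)$. If $f_\kappa-f_{\kappa'}$ has standard deviation at most $\zeta$, then $|\langle f_\kappa,G_{\kappa'}\rangle|>\tau/8$. For a given $\kappa$, Bessel's inequality allows at most $64s/\tau^2$ such keys $\kappa'$. A greedy choice therefore yields $2^k$ functions in $\F$ whose pairwise differences have standard deviation greater than $\zeta$.

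On these functions, $\sqrt m(\mu_m-\mu)$ converges in law, as $m\to\infty$, to a centered Gaussian vector with pairwise $L^2$ distances greater than $\zeta$. Its expected maximum is at most $\sqrt{D+1}$ by \eqref{eq:uc} and Fatou's lemma, and it is $\Omega(\zeta\sqrt k)$ by Sudakov's inequality. So $D=\Omega(\tau^2n)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tight}}

For item 1, the upper bound is Theorem~\ref{thm:ub} with $m=1$. For the lower bound take $k=\lceil\sqrt n\rceil$. Since $\gamma^3n\ge n^{7/10}$, condition \eqref{eq:range} holds whenever $C\gamma r\le\frac1{10}\log n$.

For item 2, the lower bound is Theorem~\ref{thm:lb} with the largest admissible $k$. For the upper bound, use item 1 of Theorem~\ref{thm:static} when $r$ is below a suitable constant. Otherwise use Theorem~\ref{thm:ub} with $m=\lceil(18n/\eps)\,e^{-\gamma(r-2)/22}\rceil$, which gives $\log M=O(mr+\log n)$.

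Item 3 follows from the simulation of \cite{KLNRS11}, which we recall. Let $k$ be as in item 2, and suppose that there are $U\le2^{k/2}$ users. Let $A(o\mid x)$ be the probability that a given user with sample $x$ sends the message $o$, and fix $x_0\in\X$. By privacy, $f_o(x)=A(o\mid x)/(e\,A(o\mid x_0))$ lies in $[e^{-2},1]$. Draw $6k$ proposals $o$ from $A(\cdot\mid x_0)$, and query all the functions $f_o$ in the round in which the user speaks. Accept each proposal with probability equal to its answer, truncated to $[0,1]$, and use the first accepted one.

With exact answers this is rejection sampling from the law of the message, and it fails with probability at most $(1-e^{-2})^{6k}\le2^{-k}$. With tolerance $2^{-k}$, the whole transcript is therefore reproduced up to total variation $U(6k+1)2^{-k}=o(1)$, using $r$ rounds and $6kU\le2^k$ queries. This contradicts Theorem~\ref{thm:lb}, once the construction is run with a slightly larger constant slack. \qed

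\begin{thebibliography}{99}

\bibitem{AACS26} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, and S.~Silwal. How fast can you find a good hypothesis? In \emph{COLT}, 2026. arXiv:2509.03734.

\bibitem{AACSSZ26} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, S.~Silwal, R.~Stevens, and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

\bibitem{BFJKMR94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem{BBEKM21} O.~Bousquet, M.~Braverman, K.~Efremenko, G.~Kol, and S.~Moran. Statistically near-optimal hypothesis selection. In \emph{FOCS}, 2021. arXiv:2108.07880.

\bibitem{BKM19} O.~Bousquet, D.~Kane, and S.~Moran. The optimal approximation factor in density estimation. In \emph{COLT}, 2019. arXiv:1902.05876.

\bibitem{CDSS14} S.~Chan, I.~Diakonikolas, R.~A. Servedio, and X.~Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In \emph{NIPS}, 2014.

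\bibitem{C75} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3(1):146--158, 1975.

\bibitem{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{GKKNWZ20} S.~Gopi, G.~Kamath, J.~Kulkarni, A.~Nikolov, Z.~S. Wu, and H.~Zhang. Locally private hypothesis selection. In \emph{COLT}, 2020.

\bibitem{KST26} S.~Kale, A.~Shaeiri, and K.~Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

\bibitem{KLNRS11} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3):793--826, 2011.

\bibitem{K98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45(6):983--1006, 1998.

\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

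\bibitem{N94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10(4):451--463, 1994.

\bibitem{Y85} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13(2):768--774, 1985.

\end{thebibliography}

\end{document}
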